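# When Can a Bayes Procedure Be Robust? A Criterion, and the Symmetric Location Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_i=\theta+\epsilon_i$, where the errors are i.i.d. from an unknown symmetric $F$. Doss (1983) sought a Bayes estimate of $\theta$ that is efficient at a given error law $\alpha_0$, resistant to small departures from it, and consistent for every symmetric $F$. We show that, when departures are measured in the weak topology, no prior with full support is resistant. Under any such prior, every distribution has arbitrarily small perturbations that drive the posterior of $\theta$ into any prescribed interval. If full support is given up, all three requirements can be met whenever $\alpha_0$ has finite Fisher information.

Behind these results is a general criterion. Consider i.i.d. observations in a compact metric space, a weakly closed model $\mathcal M$, and a continuous parameter. Some prior with support $\mathcal M$ has a version of the posterior that is consistent and qualitatively robust at a given member of $\mathcal M$ if and only if the parameter of the Kullback–Leibler projection onto $\mathcal M$ is weakly continuous there. No domination, entropy or prior mass condition is needed. Necessity rests on an extension of Doob's theorem to sampling distributions outside the model.

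*Key words and phrases.* Qualitative robustness, Doob's theorem, misspecified models, Kullback–Leibler projection, estimation of location.

## 1. Introduction.

Suppose that $X_i=\theta+\epsilon_i$, $i=1,\dots,n$, and that the errors are independent with a common law $F$, symmetric about 0 and believed to be close to a known $\alpha_0$. Doss (1983) asked for an estimator of $\theta$ with three properties: efficiency at $\alpha_0$, resistance to small departures from $\alpha_0$, and consistency under every symmetric $F$. He approached the problem through priors on $(F,\theta)$. He wanted these to have large support, so that the data could overrule a poor choice of $\alpha_0$.

Doss computed the posterior for symmetrized neutral to the right priors, which include the symmetrized Dirichlet priors of Dalal (1979). He found that an arbitrarily slight asymmetry can make it settle on a wrong value. Diaconis and Freedman (1986) showed that the symmetrized Dirichlet priors can fail even under exact symmetry. These priors select discrete distributions, and smoother priors restore consistency at many symmetric densities (Ghosal, Ghosh and Ramamoorthi, 1999). One might hope that a better prior would also remove the instability.

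Deciding this requires a statement about all priors, under sampling distributions that lie outside the model. The theorem of Doob (1949) covers all priors, but only sampling distributions drawn from the prior. The theory of misspecified models (Berk, 1966; Kleijn and van der Vaart, 2006; Shalizi, 2009) assumes a dominated model and positive prior mass at finite Kullback–Leibler divergence from the truth. Doss's priors have neither property.

Robustness is meant here in the sense of Hampel (1971), as extended by Cuevas (1988). Owhadi, Scovel and Sullivan (2015) and Owhadi and Scovel (2017) proved that posteriors are unstable when the *prior* is perturbed. Section 4 of the latter paper suggests that, for a fixed prior and perturbed data, the matter should depend on the continuity of the Kullback–Leibler projection, but does not pursue this. Other authors obtain robustness by replacing Bayes' rule; see Baraud and Birgé (2020).

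In this paper we determine which models admit a robust Bayes procedure. The results are as follows.

1. Under any prior, almost every $Q$ competes for posterior mass as though it were an atom of the prior, up to subexponential factors. One null set serves for all sampling distributions (Theorem 1).

2. On a compact sample space, let $\Gamma$ be the closed graph of the Kullback–Leibler projection onto the support of the prior. Every prior exhibits all the instability of $\Gamma$. Every prior can be changed by an arbitrarily small amount so that, with a suitable version of the posterior, it exhibits no more (Theorem 2). This gives the criterion stated in the abstract.

3. In the symmetric location problem, the instability found by Doss occurs for every prior with full weak support (Theorem 3).

4. If $\alpha_0$ has finite Fisher information, an explicit product prior with smaller, but still infinite-dimensional, support meets Doss's three requirements (Theorem 4).

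Section 2 sets up the notation. Section 3 states and discusses the results, and includes a proposition on linear regression. Section 4 contains the remaining proofs.

## 2. Preliminaries.

Let $\mathcal X$ be a compact metric space. Let $\mathcal P$ be the set of probability measures on $\mathcal X$ with the weak topology, which is compact and given by a metric $d$. Euclidean sample spaces are handled by adding a point at infinity; this does not change the weak topology on the laws carried by the original space. We write $P(g)=\int g\,dP$, and $P_x$ for the empirical measure of $x\in\mathcal X^n$. For bounded $w\ge0$ with $Q(w)>0$, the law $Q^w$ is defined by $dQ^w=w\,dQ/Q(w)$.

Let $K(P,Q)=P(\log dP/dQ)$ if $P\ll Q$, and $K(P,Q)=\infty$ otherwise. Put $K(P,C)=\inf_{Q\in C}K(P,Q)$. We use the Donsker–Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3):

$$K(P,Q)=\sup_{g\in C(\mathcal X)}\{P(g)-\log Q(e^g)\}.\tag{2.1}$$

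It shows that $K$ is jointly lower semicontinuous. Hence, for nonempty closed $C$, the infimum $K(P,C)$ is attained and is lower semicontinuous in $P$.

Grouping the space into $A$ and $A^c$ cannot increase $K$. With $h(s)=-s\log s-(1-s)\log(1-s)$, this gives

$$K(P,Q)\ge-\log Q(A)\quad\text{if }P(A)=1,\tag{2.2}$$

$$K(P,Q)\ge\log2-h(s)\quad\text{if }P(A)\ge1-s\ge\tfrac12\ge Q(A).\tag{2.3}$$

Let $P=\sum t_iP_i$ be a finite mixture with positive weights. For every $R$ we have $\sum t_iK(P_i,R)=K(P,R)+\sum t_iK(P_i,P)$, and the last sum is finite. Therefore, if all $K(P_i,Q)$ are finite,

$$K(P,R)-K(P,Q)=\sum t_i\,[K(P_i,R)-K(P_i,Q)],\tag{2.4}$$

where both sides may be $+\infty$.

Let $\pi$ be a prior on $\mathcal P$, let $\mathcal M$ be its closed support, and put $M_n=\int Q^n\,\pi(dQ)$. A *version of the posterior* is a sequence of Markov kernels $\pi_n(\cdot\mid x)$ from $\mathcal X^n$ to $\mathcal M$ such that

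$$\iint\psi(Q,x)\,Q^n(dx)\,\pi(dQ)=\iint\psi(Q,x)\,\pi_n(dQ\mid x)\,M_n(dx)\tag{2.5}$$

for all measurable $\psi\ge0$. The phrase "under $P$" means that $X_1,X_2,\dots$ are i.i.d. with law $P$, and $X=(X_1,\dots,X_n)$.

Let $\theta=\theta(Q)$ be a real parameter. We call its posterior *robust at $P$, with limit $\theta_0$*, if for every $r>0$ there are a neighborhood $V$ of $P$ and an integer $n_0$ such that

$$E_{P'}\,\pi_n(|\theta-\theta_0|\ge r\mid X)<r\qquad\text{for all }P'\in V,\ n\ge n_0.\tag{2.6}$$

This is consistency at $P$ together with the large-sample form of Hampel's condition. A sufficient condition is that for every $r>0$ there be a neighborhood $V$ of $P$ and constants $A,c>0$ with

$$\pi_n(|\theta-\theta_0|\ge r\mid x)\le Ae^{-cn}\qquad\text{for all }n\text{ and all }x\text{ with }P_x\in V.\tag{2.7}$$

Indeed, Chebyshev's inequality shows that $P_X\in V$ with probability $1-O(1/n)$, uniformly over sampling distributions in a smaller neighborhood. Condition (2.7) also gives almost sure consistency under $P$.

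Call $Q\in\mathcal M$ a *projection* of $P$ if $K(P,Q)=K(P,\mathcal M)<\infty$. Define

$$\Gamma=\text{closure of }\{(P,Q):Q\text{ is a projection of }P\},\qquad \Gamma(P)=\{Q:(P,Q)\in\Gamma\}.\tag{2.8}$$

The set $\Gamma$ depends on the prior only through $\mathcal M$. If $P\in\mathcal M$, then $P\in\Gamma(P)$.

**Example 2.1. The unrestricted model.** If $\mathcal M=\mathcal P$, then $\Gamma(P)=\{P\}$.

**Example 2.2. Compact parametric models.** Suppose $\mathcal M$ has positive, jointly continuous densities indexed by a compact set. Then each member of $\Gamma(P)$ maximizes the expected log likelihood under $P$, as in Berk (1966).

**Example 2.3. Symmetric location.** Let $\mathcal P^s$ be the set of laws on $\mathbb R$ symmetric about 0, and let $F_\theta$ be $F$ shifted by $\theta$. A probability law has at most one center of symmetry. So $(F,\theta)\mapsto F_\theta$ is a continuous injection, and hence a Borel isomorphism onto its range. Priors and posteriors on $\mathcal P^s\times\mathbb R$ are thereby priors and posteriors on $\mathcal P$, with $\mathcal X=\mathbb R\cup\{\infty\}$.

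## 3. The Limiting Behavior of the Posterior.

We begin with the extension of Doob's theorem. The weight $W$ serves to handle posterior means; the main case is $W=1$.

**THEOREM 1.** *Let $\pi$ be any prior on $\mathcal P$, with any version of the posterior, and let $W\ge0$ be $\pi$-integrable. There is a Borel set $\mathcal M_0\subset\mathcal M$ with $\pi(\mathcal M_0)=1$ and the following property. Let $Q\in\mathcal M_0$, let $P$ be any law with $K(P,Q)<\infty$, let $U$ be an open set containing $Q$, and let $C$ be closed. Then, almost surely under $P$,*

$$\limsup_{n\to\infty}\frac1n\log\frac{\int_CW\,d\pi_n(\cdot\mid X)}{\pi_n(U\mid X)}\le K(P,Q)-K(P,C).\tag{3.1}$$

The set $\mathcal M_0$ may be intersected with any set of prior probability one. In Euclidean problems we take it to consist of laws with no mass at infinity.

**COROLLARY 1.** *In the setting of Theorem 1, let $C$ be closed and suppose that $K(P,Q^*)<K(P,C)$ for some $Q^*\in\mathcal M$. Then every neighborhood of $P$ contains a law $Q^w$, with $Q\in\mathcal M_0$ and $w$ positive and continuous, under which $\int_CW\,d\pi_n(\cdot\mid X)\to0$ exponentially fast, almost surely.*

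The next theorem is the main general result.

**THEOREM 2.** *Let $\mathcal X$ be compact, and let $\mathcal M\subset\mathcal P$ be closed and nonempty.*

*(a) Take any prior with support $\mathcal M$ and any version of its posterior. Let $(P,Q)\in\Gamma$, and let $V$ and $O$ be open neighborhoods of $P$ and $Q$. Then there is $P'\in V$ under which $\pi_n(O^c\mid X)\to0$ exponentially fast, almost surely.*

*(b) Let $\pi^0$ be any prior with support $\mathcal M$, and let $0<\varepsilon<1$. There are a prior $\pi\ge(1-\varepsilon)\pi^0$ with support $\mathcal M$ and a version of its posterior with the following property. For every $P$ with $\Gamma(P)\neq\emptyset$ and every open $O\supset\Gamma(P)$, there are a neighborhood $V$ of $P$ and constants $A,c>0$ such that*

$$\pi_n(O^c\mid x)\le Ae^{-cn}\qquad\text{for all }n\text{ and all }x\text{ with }P_x\in V.\tag{3.2}$$

**COROLLARY 2.** *In the setting of Theorem 2, let $\theta$ be continuous on $\mathcal M$, and let $\Gamma(P)\ne\emptyset$ (for instance, $P\in\mathcal M$). Some prior with support $\mathcal M$ has a version of the posterior of $\theta$ that is robust at $P$ if and only if $\theta$ is constant on $\Gamma(P)$. The limit is then that constant. A single prior and version serve for all such pairs $(\theta,P)$.*

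**Remark 3.1.** For $P=Q$, Theorem 1 is Doob's theorem with an exponential rate. Its main content is that the null set does not depend on $P$. Under a Dirichlet prior with continuous base measure, each fixed $P$ has $K(P,Q)=\infty$ for almost every $Q$. Bounds involving the essential infimum of $K(P,\cdot)$ then say nothing, whereas (3.1) applies to every bounded reweighting of a typical $Q$. For the ordinary Dirichlet prior, a full large deviation principle is due to Ganesh and O'Connell (2000).

**Remark 3.2.** Corollary 2 decides whether a robust prior exists. For a given prior its condition is only necessary. In Theorem 2(b), every version of the posterior satisfies (3.2) for $M_n$-almost every $x$. If $\mathcal X$ is a compactified Euclidean space, the prior in (b) may charge members of $\mathcal M$ that have mass at infinity. For this reason the prior in Theorem 4 is constructed directly.

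### The symmetric location problem.

**Assumptions:**

**A1.** The prior gives positive mass to every nonempty open subset of $\mathcal P^s\times\mathbb R$.

**A2.** The law $\alpha_0\in\mathcal P^s$ has an absolutely continuous density $a_0$, and $I=\int(a_0')^2/a_0<\infty$.

**A3.** The law $\nu$ on $\mathbb R$ has a positive continuous density $\nu'$, and $(1+\theta^2)\nu'(\theta)$ is bounded.

**THEOREM 3.** *Assume A1, and take any version of the posterior. Let $P_0$ be any law on $\mathbb R$, and let $J$ be any nonempty open interval. Every weak neighborhood of $P_0$ contains a law $P$ on $\mathbb R$ under which, almost surely,*

$$\pi_n(\theta\notin J\mid X)\to0\quad\text{exponentially fast}.$$

*If $|\theta|$ has finite prior mean, $P$ can be chosen so that the posterior mean also lies in $J$ for all large $n$, almost surely. In particular, the posterior of $\theta$ is not robust at any law on $\mathbb R$.*

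**THEOREM 4.** *Assume A2 and A3. There is a prior $\mu$ on symmetric densities such that the posterior under $\mu\times\nu$, given by Bayes' formula, has the following properties.*

*(i) For every $F\in\mathcal P^s$ and every $\theta_0$, condition (2.7) holds at $P=F_{\theta_0}$. The posterior of $\theta$ is thus strongly consistent and robust at every symmetric law.*

*(ii) If $F=\alpha_0$, then for every $\theta_0$ the total variation distance between the posterior law of $\sqrt n(\theta-\theta_0)$ and $N(\Delta_n,1/I)$ tends to 0 in probability, where*

$$\Delta_n=-\frac1{I\sqrt n}\sum_{i=1}^n\frac{a_0'}{a_0}(X_i-\theta_0).$$

*The posterior median therefore has all three properties asked for by Doss.*

**Remark 3.3.** In Theorem 3, $F$ and $\theta$ need not be independent a priori. If $P_0$ is continuous, the neighborhood may be a Kolmogorov ball. The law $P$ differs from a typical draw from the prior by a bounded continuous factor. So if the prior selects continuous densities, $P$ has a continuous density. Discreteness, which drives Doss's example, is not needed for the failure.

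**Remark 3.4.** The obstruction is specific to Bayes' rule. The logistic M-estimate, paired with the symmetrized empirical law of its residuals, is robust and consistent for $(F,\theta)$ at every symmetric law. No posterior on $\mathcal P^s\times\mathbb R$ has both properties, since consistency for $(F,\theta)$ on a dense set implies A1.

**Remark 3.5.** Restricting to unimodal errors, as in Brunner and Lo (1989), does not help. Suppose the support consists of all pairs $(F,\theta)$ with $F$ symmetric and unimodal. Fix $a$ and $r>0$, and let $C$ be the closure of the set of these laws with $|\theta-a|\ge r$. Such laws have density at most $1/r$ on $(a-r/2,a+r/2)$, so no member of $C$ has an atom at $a$.

Let $P_1$ have a bounded, compactly supported density, and put $P=(1-\varepsilon)P_1+\varepsilon\delta_a$. Then $K(P,C)=\infty$. On the other hand, $K(P,Q^*)<\infty$ when $Q^*$ is the equal mixture of $\delta_a$ and a Cauchy law centered at $a$. Laws $P$ of this form are weakly dense, so Corollary 1 gives the conclusion of Theorem 3.

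### Linear regression.

Let $Y=\beta^{\mathsf T}Z+\epsilon$, where $\epsilon\sim F$ is independent of $Z$. Suppose $Z$ has a fixed law $G$ on $\mathbb R^p$ that gives mass 0 to every affine hyperplane. The law of $(Z,Y)$ then determines $(F,\beta)$. Here even perturbations that are small in total variation can suffice.

**PROPOSITION.** *Suppose that the weak support of the prior on $(F,\beta)$ contains every pair with $F$ symmetric, and take any version of the posterior. Let $P_0\ll G\times\mathrm{Lebesgue}$, $b\in\mathbb R^p$ and $r>0$. Then $P_0$ is a weak limit of laws under which $\pi_n(|\beta-b|\ge r\mid X)\to0$ exponentially fast, almost surely.*

*The limit may be taken in total variation if the prior charges every total variation neighborhood of each model law whose error distribution is a mixture of two centered normals.*

**Proof.** Let $N_\sigma$ be the model law with slope $b$ and $N(0,\sigma^2)$ errors. After an arbitrarily small change in total variation, we may assume that $dP_0/dN_1\le B$ for some $B\ge1$. For small $\varepsilon>0$ put

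$$P_\sigma=(1-\varepsilon)P_0+\varepsilon N_\sigma,\qquad Q_\sigma=\tfrac12(N_1+N_\sigma).$$

Then $w=dP_\sigma/dQ_\sigma\le2B$, so $K(P_\sigma,Q_\sigma)\le\log2B$ for all $\sigma$.

Let $C$ be the closure of the set of model laws with $|\beta-b|\ge r$. Conditioning on the error shows that each such law gives the open slab $\{|y-b^{\mathsf T}z|<s\}$ mass at most

$$\sup_{|u|=1,\ v\in\mathbb R}G\{|u^{\mathsf T}z-v|<s/r\}.$$

The bound passes to $C$. It tends to 0 with $s$, by tightness, compactness of the sphere, and the assumption on $G$. Thus no member of $C$ charges the hyperplane $y=b^{\mathsf T}z$.

The limit of $P_\sigma$ as $\sigma\to0$ does charge that hyperplane. By lower semicontinuity, $K(P_\sigma,C)>\log2B$ for small $\sigma$. Corollary 1 now gives the first assertion.

For the second, let $Q\in\mathcal M_0$ tend to $Q_\sigma$ in total variation. Then $Q^w\to P_\sigma$ in total variation, and $K(Q^w,Q)\to K(P_\sigma,Q_\sigma)$ by (4.2) below. Eventually $K(Q^w,Q)<K(Q^w,C)$, and Theorem 1 applies. $\square$

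## 4. Proofs of the Theorems and Corollaries.

The negative results come from averaging over the prior and then changing the sampling law. A related combination of a Bayesian testing inequality and a change of measure appears in Kleijn (2021, Sections 2 and 3). The positive results come from replacing each badly fitting law by a random law that fits exponentially better, and choosing a prior that already contains a fixed multiple of all the replacements.

Throughout, $g_1,g_2,\dots$ is a dense sequence in $C(\mathcal X)$.

### Proof of Theorem 1.

Let $U_1,U_2,\dots$ be a base for the topology of $\mathcal P$, and let $H_j$ be the open set $\{R:R(e^{g_j})<1\}$. Define

$$\Lambda_n^{jk}(x)=e^{nP_x(g_j)}\,\frac{\int_{H_j}W\,d\pi_n(\cdot\mid x)}{\pi_n(U_k\mid x)},$$

with value $\infty$ if the denominator vanishes. Two applications of (2.5), with the convention $\infty\cdot0=0$, give

$$\begin{aligned}\int_{U_k}Q^n(\Lambda_n^{jk})\,\pi(dQ)&=\int\Lambda_n^{jk}(x)\,\pi_n(U_k\mid x)\,M_n(dx)\\&\le\int_{H_j}W(R)\,[R(e^{g_j})]^n\,\pi(dR)\le\int W\,d\pi.\end{aligned}$$

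Let $\mathcal M_0$ consist of those $Q\in\mathcal M$ such that $\sum_nn^{-2}Q^n(\Lambda^{jk}_n)<\infty$ for all $j$ and all $k$ with $Q\in U_k$. This is a Borel set of prior probability one, and its definition does not involve $P$.

Now take $Q,P,U,C$ as in the theorem, and choose $k$ with $Q\in U_k\subset U$. Put $L_n=\prod_{i\le n}(dP/dQ)(X_i)$. Then

$$E_P[\Lambda_n^{jk}/L_n]\le Q^n(\Lambda_n^{jk}).$$

So $\sum_n n^{-2}\Lambda_n^{jk}/L_n$ is almost surely finite under $P$, and $\Lambda_n^{jk}\le n^2L_n$ for all large $n$. The strong law gives $n^{-1}\log L_n\to K(P,Q)$ and $P_X(g_j)\to P(g_j)$. Hence, almost surely, for every $j$,

$$\limsup\frac1n\log\frac{\int_{H_j}W\,d\pi_n(\cdot\mid X)}{\pi_n(U\mid X)}\le K(P,Q)-P(g_j).\tag{4.1}$$

Let $\kappa<K(P,C)$ and $R\in C$. By (2.1) there is a continuous $g$ with $P(g)-\log R(e^g)>\kappa$. After adding a constant to $g$, we have $R(e^g)<1$ and $P(g)>\kappa$. Both inequalities persist for some $g_j$ near $g$. The compact set $C$ is therefore covered by finitely many $H_j$ with $P(g_j)>\kappa$. Apply (4.1) to each of these, and let $\kappa\uparrow K(P,C)$. $\square$

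### Proof of Corollary 1.

Choose $\kappa$ with $K(P,Q^*)<\kappa<K(P,C)$. By lower semicontinuity, we may shrink the given neighborhood to an open $V$ on which $K(\cdot,C)>\kappa$. Note that

$$K(Q^w,Q)=\frac{Q(w\log w)}{Q(w)}-\log Q(w).\tag{4.2}$$

Truncate $dP/dQ^*$ to $[1/m,m]$. Then approximate the result in $L^1(Q^*)$ by continuous functions with values in $[1/m,m]$. For large $m$, dominated convergence yields a positive continuous $w$ such that

$$Q^w\in V\quad\text{and}\quad K(Q^w,Q)<\kappa\tag{4.3}$$

at $Q=Q^*$.

For this $w$, (4.3) is an open condition on $Q$. Since $Q^*$ is in the support of $\pi$, it holds for some $Q\in\mathcal M_0$. Apply Theorem 1 to the sampling law $Q^w$, with $U=\mathcal P$. $\square$

### Proof of Theorem 2(a).

By the definition of $\Gamma$, we may assume that $Q$ is a projection of $P$. Put $C=\mathcal M\setminus O$, which we may assume is nonempty. Choose $0<t<1$ so that $P_t=(1-t)P+tQ\in V$. By (2.4), every $R\in C$ satisfies

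$$K(P_t,R)-K(P_t,Q)=(1-t)[K(P,R)-K(P,Q)]+tK(Q,R)\ge tK(Q,C)>0.$$

Corollary 1, applied to $P_t$, completes the proof. $\square$

### Proof of Theorem 2(b).

For $\varphi\in C(\mathcal X)$, call $R\in\mathcal M$ *$\varphi$-improvable* if there is a probability measure $\rho$ on $\mathcal M$ such that

$$(e^\varphi R)^n\le\int S^n\,\rho(dS)\qquad\text{as measures on }\mathcal X^n,\text{ for every }n.\tag{4.4}$$

Here $e^\varphi R$ is the measure with density $e^\varphi$ relative to $R$. One $\rho$ serves for all $n$, which is why no entropy condition will be needed.

**Lemma.** *Let $Q\in\mathcal M$ and $(P,Q)\notin\Gamma$. There are a neighborhood $O_Q$ of $Q$ and finitely many indices $j$, each with $P(g_j)>0$, such that every $R\in O_Q\cap\mathcal M$ is $g_j$-improvable for one of these indices.*

**Proof of Lemma.** *Step 1.* There are $\delta>0$ and neighborhoods $V$ of $P$ and $O_Q$ of $Q$ such that

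$$K(P',R)-K(P',\mathcal M)\ge\delta\quad\text{if }P'\in V,\ R\in O_Q\cap\mathcal M,\ K(P',R)<\infty.\tag{4.5}$$

Suppose not. Then there are $P_k\to P$ and $Q_k\to Q$, with $Q_k\in\mathcal M$ and $K(P_k,Q_k)<\infty$, such that $K(P_k,Q_k)-K(P_k,\mathcal M)\le k^{-2}$. For $k\ge2$ put $P_k'=(1-1/k)P_k+Q_k/k$. Since $K(P_k',Q_k)<\infty$, the law $P_k'$ has a projection $R_k$. By (2.4),

$$0\ge K(P_k',R_k)-K(P_k',Q_k)\ge-k^{-2}+k^{-1}K(Q_k,R_k).$$

So $K(Q_k,R_k)\le1/k$, and $R_k\to Q$ by Pinsker's inequality. As $P_k'\to P$, this puts $(P,Q)$ in $\Gamma$, a contradiction.

Shrinking $V$, we may write $V=\{P':|P'(u)|<1\}$, where $u:\mathcal X\to\mathbb R^m$ is continuous and $P(u)=0$. Put

$$\varphi_\lambda=\delta(1+\lambda\cdot u),\qquad|\lambda|\le1.$$

*Step 2.* Fix $R\in O_Q\cap\mathcal M$. Let $\mathcal Z$ be the compact convex set of pairs $(\rho,\lambda)$, where $\rho$ is a probability measure on $\mathcal M$ and $|\lambda|\le1$. For $P'$ in the convex set $\mathcal D=\{P':K(P',R)<\infty\}$, define

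$$\Psi_{P'}(\rho,\lambda)=\int K(P',S)\,\rho(dS)-K(P',R)+P'(\varphi_\lambda).$$

This function is convex, lower semicontinuous and bounded below on $\mathcal Z$. Its minimum is

$$K(P',\mathcal M)-K(P',R)+\delta(1-|P'(u)|)\le0.\tag{4.6}$$

The inequality follows from (4.5) if $P'\in V$, and from $|P'(u)|\ge1$ otherwise.

We claim that one point of $\mathcal Z$ satisfies $\Psi_{P'}\le0$ for all $P'\in\mathcal D$. This is the minimax argument of Fan (1953); we give it because the value $+\infty$ can occur.

If the claim fails, compactness gives $P_1,\dots,P_k\in\mathcal D$ and $a>0$ with $\max_i\Psi_{P_i}\ge a$ on $\mathcal Z$. The convex set

$$\{y\in\mathbb R^k:\text{ for some }z\in\mathcal Z,\ y_i\ge\Psi_{P_i}(z)\text{ for all }i\}$$

is then disjoint from $(-\infty,a)^k$. By separation, there is a probability vector $t$ with $\sum t_i\Psi_{P_i}\ge a$ wherever all the $\Psi_{P_i}$ are finite. (If the convex set is empty, any $t$ will do.) The functions are bounded below. So, after mixing $t$ with a small multiple of the uniform vector, we have all $t_i>0$ and $\sum t_i\Psi_{P_i}\ge a/2$ on the whole of $\mathcal Z$. But (2.4) gives $\sum t_i\Psi_{P_i}=\Psi_{\sum t_iP_i}$, which contradicts (4.6).

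We thus have $\rho$ and $\varphi=\varphi_\lambda$ with

$$\int K(P',S)\,\rho(dS)\le K(P',R)-P'(\varphi)\qquad\text{for all }P'\in\mathcal D.\tag{4.7}$$

*Step 3.* Let $R(A)>0$, and take $P'=R^w$ with $w=e^\varphi1_A$. The right side of (4.7) equals $-\log R(e^\varphi1_A)$. By (2.2),

$$\int\log S(A)\,\rho(dS)\ge\log R(e^\varphi1_A).$$

Adding this over sets $A_1,\dots,A_n$ and applying Jensen's inequality, we obtain

$$\int\prod_iS(A_i)\,\rho(dS)\ge\prod_iR(e^\varphi1_{A_i}).$$

This is trivially true also when some $R(A_i)=0$. So (4.4) holds on rectangles, hence on their finite disjoint unions, and hence on all Borel sets by the monotone class theorem.

Finally, the family $\{\varphi_\lambda\}$ is compact in $C(\mathcal X)$ and does not depend on $R$. We can therefore choose finitely many $g_j$ such that each $\varphi_\lambda$ satisfies $\varphi_\lambda-\delta/2\le g_j\le\varphi_\lambda$ for one of them. Those used have $P(g_j)\ge\delta/2$, and (4.4) remains true when $\varphi$ is decreased. This proves the lemma.

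*Construction of the prior.* We use the selection theorem of Kuratowski and Ryll-Nardzewski (1965) in the following form. A closed subset of a product of two compact metric spaces contains the graph of a Borel function defined on its first projection.

For $\varphi=g_j$, the pairs $(R,\rho)$ satisfying (4.4) form a closed set, as one sees by integrating nonnegative continuous functions. So the set $B_j$ of $g_j$-improvable laws is closed, and there is a Borel choice $\rho=T_j(R,\cdot)$ on $B_j$. Put $T_j(R,\cdot)=\delta_R$ off $B_j$, and define

$$T=\sum_{j\ge1}2^{-j}T_j,\qquad\pi=(1-\varepsilon)\sum_{k\ge0}\varepsilon^k\,\pi^0T^k.$$

Then $\pi\ge(1-\varepsilon)\pi^0$, the support of $\pi$ is $\mathcal M$, and $\pi T_j\le2^j\pi T\le2^j\varepsilon^{-1}\pi$. Consequently

$$\int_{B_j}(e^{g_j}R)^n\,\pi(dR)\le\int S^n\,(\pi T_j)(dS)\le2^j\varepsilon^{-1}M_n.$$

By (2.5), the measure on the left has density $e^{nP_x(g_j)}\pi_n(B_j\mid x)$ relative to $M_n$. Thus, outside an $M_n$-null Borel set $N_n$,

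$$\pi_n(B_j\mid x)\le2^j\varepsilon^{-1}e^{-nP_x(g_j)}\qquad\text{for all }j.\tag{4.8}$$

For $x\in N_n$, choose $(P'_x,Q_x)\in\Gamma$ to minimize $d(P'_x,P_x)$. The selection theorem allows a Borel choice. Redefine $\pi_n(\cdot\mid x)=\delta_{Q_x}$ on $N_n$.

*Verification of (3.2).* The set $C=\mathcal M\setminus O$ is compact, and $\{P\}\times C$ is disjoint from $\Gamma$. By the lemma, $C$ is covered by finitely many $B_j$ with $P(g_j)>0$. Choose $c>0$ and a neighborhood $V$ of $P$ on which $P'(g_j)>c$ for each of these $j$. Then (4.8) gives (3.2) for $x\notin N_n$.

By compactness there is $s>0$ such that no $(P',Q)\in\Gamma$ has both $d(P',P)<s$ and $Q\in C$. Shrink $V$ so that it lies within distance $s/3$ of $P$. Let $x\in N_n$ and $P_x\in V$. Since $\Gamma(P)\ne\emptyset$, we have $d(P_x',P_x)\le d(P,P_x)$, and so $d(P'_x,P)<s$. Hence $Q_x\notin C$, and the left side of (3.2) is 0. $\square$

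### Proof of Corollary 2.

Suppose $\theta=\theta_0$ on $\Gamma(P)$. Apply Theorem 2(b) with $O$ the complement of the closed set $\{Q\in\mathcal M:|\theta(Q)-\theta_0|\ge r\}$. This gives (2.7), with a prior and version that depend on neither $\theta$ nor $P$.

Conversely, suppose some posterior is robust at $P$ with limit $\theta_0$, and that $\theta(Q)\ne\theta_0$ for some $Q\in\Gamma(P)$. Take $0<r<\min(1,|\theta(Q)-\theta_0|)$. By Theorem 2(a), every neighborhood of $P$ contains a law under which $\pi_n(|\theta-\theta_0|>r\mid X)\to1$. This contradicts (2.6). $\square$

### Proof of Theorem 3.

Choose $a$ and $r>0$ with $[a-2r,a+2r]\subset J$. Let $C$ be the closure in $\mathcal P$ of $\{F_\theta:F\in\mathcal P^s,\ |\theta-a|\ge r\}$. Every $R\in C$ is of one of two kinds.

- If the approximating centers have a finite limit point $\theta$, then $\theta\ne a$ and $R$ is invariant under reflection about $\theta$.
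- If they tend to infinity, each bounded open interval eventually has mass at most $1/2$. In this case $R(\mathbb R)\le1/2$.

Take a small $\varepsilon\in(0,1/2)$ and a large integer $m>2/\varepsilon$. Choose $b_1,\dots,b_m$, linearly independent over the rationals, such that $m^{-1}\sum\delta_{a+b_i}$ is close to $P_0$. Put

$$P^*=\frac1m\sum_{i=1}^m\big[(1-\varepsilon)\delta_{a+b_i}+\varepsilon\delta_{a-b_i}\big],\qquad Q^*=\frac1{2m}\sum_{i=1}^m\big[\delta_{a+b_i}+\delta_{a-b_i}\big].$$

These choices can be made so that $P^*$ is interior to the given neighborhood of $P_0$. By A1, $Q^*\in\mathcal M$. Moreover,

$$K(P^*,Q^*)=\log2-h(\varepsilon).$$

Let $E=\{a\pm b_i\}$. By rational independence, a number $2\theta\ne2a$ is the sum of at most one unordered pair of points of $E$, repetition allowed. So deleting at most two points of $E$ leaves a set $E'$ that is disjoint from its reflection about $\theta$.

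If $R\in C$ is of the first kind, with center $\theta$, then $R(E')\le1/2$ and $P^*(E')\ge1-2/m$. If $R$ is of the second kind, the same holds with $E'=E$. By (2.3),

$$K(P^*,C)\ge\log2-h(2/m)>K(P^*,Q^*).$$

Corollary 1 with $W=1$ gives the first assertion.

For the posterior mean, take $W=1+|\theta-a|$. Then

$$|E(\theta\mid X)-a|\le r+\int_CW\,d\pi_n(\cdot\mid X),$$

and the right side is eventually less than $2r$. $\square$

### Proof of Theorem 4.

*Construction of the prior.* By A2 and the Cauchy–Schwarz inequality, $a_0\le\sqrt I$ and

$$|a_0(x)-a_0(y)|\le I^{3/4}|x-y|^{1/2}.$$

Fix any $L\ge I^{3/4}$. Let $\mathcal H$ be the set of functions $q\ge0$ on $\mathbb R$ with $\int q\le1$ and $|q(x)-q(y)|\le L|x-y|^{1/2}$. This set is convex and uniformly bounded. By the Arzelà–Ascoli theorem and Fatou's lemma, it is compact under locally uniform convergence.

Let $\mathcal H^s$ consist of the even members of $\mathcal H$ with integral 1. It contains $a_0$. It also contains a strictly positive density $\gamma_+$, for example a Cauchy density of large scale. Let $\mu_0$ be a discrete probability on $\mathcal H^s$ whose atoms are dense and include $a_0$ and $\gamma_+$.

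Write $\check q(x)=q(-x)$ and $(S_\eta q)(x)=\frac12[q(x)+q(2\eta-x)]$. Let $T$ be the Markov kernel on $\mathcal H^s$ that sends $f$ to

$$f^*=(1-t)\,S_0[f(\cdot-\tau)]+t\gamma,\tag{4.9}$$

where $\tau$ is standard Cauchy, $t$ is uniform on $(0,1)$, $\gamma\sim\mu_0$, and the three are independent. Define

$$\mu=\sum_{k\ge0}2^{-k-1}\mu_0T^k.$$

Then $\mu T\le2\mu$ and $\mu\{a_0\}>0$. The marginal density

$$m_n(x)=\iint\prod_i f(x_i-\theta)\,\mu(df)\,\nu(d\theta)$$

is finite and positive everywhere.

*Proof of (i).* Assumption A3 is unaffected by translation, so take $\theta_0=0$. Let $C$ be the closure in $\mathcal H$ of $\{f(\cdot-\theta):f\in\mathcal H^s,\ |\theta|\ge r\}$.

The set $C$ is disjoint from $\mathcal H^s$. Indeed, convergence to a member of $\mathcal H^s$ would hold in $L^1$, by Scheffé's lemma. The centers would then be bounded, and any limit point of them would be a nonzero center of an even density.

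Fix $q\in C$. We first find $t\in(0,1)$ and a strictly positive $\gamma\in\mathcal H^s$ such that

$$F(\ell)>0,\qquad\text{where }\ \ell=\log\frac{(1-t)S_0q+t\gamma}{q}.\tag{4.10}$$

The function $\ell$ is continuous, with values in $[\log\frac{1-t}2,\infty]$. There are three cases.

*Case 1: $F\{q=0\}>0$.* Any $t$, with $\gamma=\gamma_+$, gives $F(\ell)=\infty$.

*Case 2: $q>0$ a.e. $[F]$ and $F\{q\ne\check q\}>0$.* By the symmetry of $F$ and the inequality of arithmetic and geometric means,

$$F\Big(\log\frac{S_0q}{q}\Big)=F\Big(\log\frac{q+\check q}{2\sqrt{q\check q}}\Big)>0.$$

Take $\gamma=\gamma_+$ and $t$ small.

*Case 3: $q=\check q>0$ a.e. $[F]$.* Put $v=\min(q,\check q)$. Then $v\in\mathcal H$ is even, and $\int v<1$ because $q\notin\mathcal H^s$. Choose $D>0$ with $F[-D,D]>0$, and $B>\sup v+L\sqrt D$. For $s\ge0$ set

$$v_s(x)=\min\big\{v(x)+s,\ \max\big(v(x),\,B+s-L|x|^{1/2}\big)\big\}.$$

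These functions are even, are at least $v$, and satisfy the Hölder condition. They equal $v+s$ on $[-D,D]$, and $v_0=v$. Their integrals are finite, continuous in $s$, and unbounded. So $v_s\in\mathcal H^s$ for some $s>0$.

Since $v=q=S_0q$ a.e. $[F]$, we have $F(\log[(S_0q+v_s)/(2q)])>0$. Take $t=1/2$, and let $\gamma$ be a mixture of $v_s$ and $\gamma_+$ with small weight on $\gamma_+$. This establishes (4.10).

Put $b=\log\frac{1-t}4$. By monotone convergence, there is a bounded continuous $\varphi<\ell$ with $F(\varphi)>0$ that equals $b$ outside a compact set. We claim that

$$e^\varphi\tilde q\le(1-\tilde t)S_\eta\tilde q+\tilde t\,\tilde\gamma(\cdot-\eta)\qquad\text{on }\mathbb R\tag{4.11}$$

for all $\tilde q$ in a neighborhood $O_q$ of $q$ and all $(\eta,\tilde t,\tilde\gamma)$ in a neighborhood $Z$ of $(0,t,\gamma)$. On the compact set, the inequality is strict at $(q,0,t,\gamma)$, so it persists nearby. Outside that set, it holds as soon as $1-\tilde t\ge(1-t)/2$.

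We may assume $|\eta|\le1$ on $Z$. The set $Z$ has positive measure under $d\eta\,d\tilde t\,\mu_0(d\tilde\gamma)$.

Suppose $\tilde q=f(\cdot-\theta)$. The right side of (4.11) is then $f^*(\cdot-\eta)$, where $f^*$ is given by (4.9) with parameters $\tau=\theta-\eta$, $\tilde t$ and $\tilde\gamma$. By A3,

$$\nu'(\theta)\le\text{const}\cdot\frac{\nu'(\eta)}{1+(\theta-\eta)^2}\qquad\text{for all }\theta\text{ and all }|\eta|\le1.$$

Multiply (4.11) over $x_1,\dots,x_n$, average over $Z$, and integrate over $(f,\theta)$. Changing variables from $\theta$ to $\tau$ gives

$$\begin{aligned}e^{nP_x(\varphi)}\iint_{\{f(\cdot-\theta)\in O_q\}}\prod_if(x_i-\theta)\,\mu(df)\,\nu(d\theta)&\le A_q\iint\prod_if^*(x_i-\eta)\,(\mu T)(df^*)\,\nu(d\eta)\\&\le2A_q\,m_n(x),\end{aligned}$$

where $A_q$ depends on neither $n$ nor $x$. So the posterior probability of $O_q$ is at most $2A_qe^{-nP_x(\varphi)}$.

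Finitely many $O_q$ cover $C$. Choose $c>0$ smaller than each of the corresponding numbers $F(\varphi)$. Let $V$ be the set of $P'$ with $P'(\varphi)>c$ for each of these $\varphi$. This proves (2.7).

*Proof of (ii).* Let $E$ be the event $\{f=a_0\}$, which has positive prior probability. The pair $(f,\theta)$ is almost surely a measurable function of the infinite sample. By Doob's martingale argument, for $\nu$-almost every $\theta_1$ we have $\pi_n(E\mid X)\to1$ almost surely under $a_0(\cdot-\theta_1)$. Fix one such $\theta_1$.

Now sample from $a_0(\cdot-\theta_0)$, with $\theta_0$ arbitrary, and consider the odds

$$\frac{\pi_n(E^c,\ |\theta-\theta_0|<1\mid X)}{\pi_n(E,\ |\theta-\theta_0|<1\mid X)}.$$

Translate both the sample and the interval by $\theta_1-\theta_0$. This changes the odds by a bounded factor, because $\nu'$ is bounded above and below on both intervals. The translated odds tend to 0, by (i) and the choice of $\theta_1$. Another use of (i) shows that $\pi_n(E\mid X)\to1$ almost surely.

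Conditionally on $E$, the posterior of $\theta$ is that of the parametric family $a_0(\cdot-\theta)$ with prior $\nu$. The Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) gives the stated approximation for this posterior under three conditions:

- the family is differentiable in quadratic mean with positive information, which follows from A2;
- the prior density is positive and continuous at $\theta_0$, which follows from A3;
- there are uniformly consistent tests of $\theta_0$ against $|\theta-\theta_0|\ge r$, which the Kolmogorov distance supplies.

Since $\pi_n(E\mid X)\to1$, the same approximation holds for the full posterior. In particular, the posterior median equals $\theta_0+n^{-1/2}\Delta_n+o_P(n^{-1/2})$ and is efficient. $\square$
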